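\documentclass[authoryear,11pt]{elsarticle}
\usepackage[top=2.6cm,bottom=2.8cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\io}{[0,1]}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rmd}{\mathcal{R}_\delta}
\newcommand{\rowae}{\mathcal{R}_\varepsilon^{\Psi_\omega}}
\newcommand{\kowa}{\kappa^{\Psi_\omega}}
\newcommand{\half}{\tfrac12}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Sharp Relationship between Mutual Consensus and OWA-based Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof, together with a necessary correction, of the theorem of Garc\'ia-Zamora, Dutta and Mart\'inez that encloses the feasible region of the Minimum Cost Consensus model with Ordered Weighted Averaging (OWA) between two mutual consensus regions. The proof rests on one observation: when the extreme opinions are rescaled to $0$ and $1$, the possible collective opinions form the interval $[\omega_1,1-\omega_n]$. Both inclusions and both optimal thresholds follow at once. We recover the inner threshold for all weights. The outer threshold is $\min\{\varepsilon/\max\{\frac12,\omega_1,\omega_n\},1\}$, which is the originally stated value $\min\{2\varepsilon,1\}$ when $\omega_1,\omega_n\leq\frac12$ and can be strictly smaller otherwise.
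\end{abstract}
\end{frontmatter}

\section{Introduction}

In Group Decision Making, several decision-makers (DMs) must settle on a common judgment although their initial opinions differ. Minimum Cost Consensus (MCC) models look for the cheapest change of opinions that brings the disagreement below a given threshold \citep{benarieh2007}. In the OWA-MCC model of \citet{zhang2011}, disagreement is the largest distance to a collective opinion computed with an Ordered Weighted Averaging (OWA) operator. The resulting feasible region need not be convex, so it is useful to compare it with simpler ones.

Comparisons between consensus constraints were studied through polytopes by \citet{paramcons}. More recently, \citet{mutual} considered mutual consensus, the largest distance between two opinions, whose feasible regions are described by linear inequalities. Their central result, Theorem~7, underlies their cost bounds and their approximation algorithm for OWA-MCC. For OWA weights $\omega$ and threshold $\varepsilon$, it states that the largest mutual consensus region inside the OWA-MCC region, and the smallest one around it, have the respective thresholds
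\begin{equation}\label{eq:original}
\min\Big\{\frac{\varepsilon}{1-\min\{\omega_1,\omega_n\}},1\Big\}
\qquad\text{and}\qquad \min\{2\varepsilon,1\}.
\end{equation}
Their proof, the only one we know of, treats four implications separately. It tests a family of vertices against partial sums of the weights, extends a boundary estimate by convexity, applies the triangle inequality, and builds an extremal vector around a median index of the weights.

Here we replace these four arguments with a single computation on an interval. The computation also shows that one part of the statement cannot be proved as written: the second value in \eqref{eq:original} always gives an inclusion, but it need not be the smallest such value if $\omega_1>\frac12$ or $\omega_n>\frac12$. We determine both optimal thresholds for all weights and all $\varepsilon$. This proves the original theorem in every case in which it is true and gives a strictly stronger inclusion in the remaining cases.

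The paper is arranged as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the proof and compares the result with the original statement. Section~\ref{sec:cons} draws some consequences for MCC models, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

This section collects the definitions we need, in the notation of \citet{mutual}. There are $n\geq2$ DMs, whose opinions form a vector $x\in\io^n$. A weighting vector is an element of $\io^n$ whose components add up to $1$.

\begin{definition}[OWA operator \citep{yager1988}]
Given a weighting vector $\omega$, we set $\Psi_\omega(x)=\sum_{k=1}^n\omega_kx_{(k)}$, where $x_{(1)}\geq\dots\geq x_{(n)}$ are the components of $x$ in decreasing order.
\end{definition}

\begin{definition}[Consensus measures and regions \citep{mutual}]
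The mutual consensus measure and the OWA-based consensus measure are
\begin{equation*}
\kappa(x)=\max_{i,j}|x_i-x_j|=x_{(1)}-x_{(n)},\qquad
\kowa(x)=\max_i|x_i-\Psi_\omega(x)|.
\end{equation*}
For $\delta,\varepsilon\in\io$, their feasible regions are
\begin{equation*}
\rmd=\{x\in\io^n:\kappa(x)\leq\delta\},\qquad
\rowae=\{x\in\io^n:\kowa(x)\leq\varepsilon\}.
\end{equation*}
\end{definition}

Given initial opinions $o\in\io^n$ and unit costs $c\in\io^n$, moving to $x$ costs $\xi_c^o(x)=\sum_kc_k|x_k-o_k|$. The OWA-MCC model minimizes this function over $\rowae$, and the Minimum Cost with Mutual Consensus (MCMC) model minimizes it over $\rmd$.

\section{Comparison of Mutual Consensus and OWA-based Consensus measures}\label{sec:main}

In this section, we find the values that $\kowa$ can take once the value of $\kappa$ is known, and we read the inclusions from them. Let us fix a weighting vector $\omega$ and write
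\begin{equation*}
a=\max\{\half,\omega_1,\omega_n\},\qquad b=1-\min\{\omega_1,\omega_n\}.
\end{equation*}
Since $\omega_1+\omega_n\leq1$, we have $\frac12\leq a\leq b$.

\begin{proposition}\label{P:values}
Let $d\in\io$. The values of $\kowa$ on $\{x\in\io^n:\kappa(x)=d\}$ form the interval $[ad,bd]$.
\end{proposition}
\begin{proof}
Neither measure changes if we sort the opinions and subtract the smallest from all of them. So it suffices to consider the vectors $x=dy$ with $1=y_1\geq\dots\geq y_n=0$. For these,
\begin{equation}\label{eq:key}
\kowa(x)=d\max\{t,1-t\}=d\big(\half+|t-\half|\big),
\qquad t=\Psi_\omega(y)=\omega_1+\sum_{k=2}^{n-1}\omega_ky_k.
\end{equation}
The number $t$ lies in $[\omega_1,1-\omega_n]$, and it covers this interval as $y_2=\dots=y_{n-1}$ runs from $0$ to $1$ (for $n=2$, the interval is a point). Hence $|t-\half|$ takes exactly the values from $\max\{0,\omega_1-\half,\omega_n-\half\}=a-\half$ to $\max\{\half-\omega_1,\half-\omega_n\}=b-\half$.
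\end{proof}

\begin{theorem}\label{T:main}
For all $\delta,\varepsilon\in\io$,
\begin{align*}
\rmd\subseteq\rowae&\iff\delta\leq\delta_-:=\min\{\varepsilon/b,1\},\\
\rowae\subseteq\rmd&\iff\delta\geq\delta_+:=\min\{\varepsilon/a,1\}.
\end{align*}
\end{theorem}
\begin{proof}
By Proposition~\ref{P:values}, the maximum of $\kowa$ on $\rmd$ is $b\delta$, which gives the first equivalence. By the same proposition, $\kappa$ takes a value $d\in\io$ on $\rowae$ if and only if $ad\leq\varepsilon$, which gives the second.
\end{proof}

The proof is now complete. Two of its ingredients have earlier sources. The normalization uses the classical stability of OWA operators under positive linear transformations \citep{fodor1995}, which is immediate from their definition. An unnormalized form of the first equality in \eqref{eq:key} appears in \citet[proof of Proposition~5]{mutual}, where it serves to analyze their algorithm after the inclusions have been established. The simplification comes from determining the exact set of values of $t$, since this settles each inclusion and its optimality together.

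The threshold $\delta_-$ is the first value in \eqref{eq:original}. Let us compare $\delta_+$ with the second one.

\begin{corollary}\label{C:original}
The inclusion $\rowae\subseteq\cR_{\min\{2\varepsilon,1\}}$ always holds. The threshold $\min\{2\varepsilon,1\}$ fails to be the smallest possible one if and only if
\begin{equation*}
\max\{\omega_1,\omega_n\}>\half\qquad\text{and}\qquad 0<\varepsilon<\max\{\omega_1,\omega_n\}.
\end{equation*}
\end{corollary}
\begin{proof}
As $a\geq\frac12$, we have $\delta_+\leq\min\{2\varepsilon,1\}$. The inequality is strict exactly when $\varepsilon/a<2\varepsilon$ and $\varepsilon/a<1$, that is, when $a>\frac12$ and $0<\varepsilon<a$.
\end{proof}

The discrepancy can be traced to one step of \citet[proof of Theorem~6]{mutual}. There, optimality is deduced from a vector $(2\varepsilon,\dots,2\varepsilon,\beta,0,\dots,0)$, whose range is taken to be $2\varepsilon$. If $\omega_1>\frac12$ or $\omega_n>\frac12$, the entry $\beta$ falls in the first or the last position. One of the two constant blocks is then empty, and the range is only $\varepsilon/a$.

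\section{Some consequences for Minimum Cost Consensus models}\label{sec:cons}

Having found the optimal thresholds, we can state the cost bounds of \citet[Corollary~1]{mutual} with the corrected value of $\delta_+$.

\begin{corollary}\label{C:cost}
For all $o,c\in\io^n$ and $\varepsilon\in\io$,
\begin{equation*}
\min_{x\in\cR_{\delta_+}}\xi_c^o(x)\leq\min_{x\in\rowae}\xi_c^o(x)\leq\min_{x\in\cR_{\delta_-}}\xi_c^o(x).
\end{equation*}
\end{corollary}
\begin{proof}
The three regions are nonempty and compact, and $\cR_{\delta_-}\subseteq\rowae\subseteq\cR_{\delta_+}$ by Theorem~\ref{T:main}.
\end{proof}

For completeness, we also give a brief proof of the other comparison in that work \citep[Theorem~2]{mutual}, which concerns the measures of the comprehensive MCC models \citep{labella2020,rodriguez2021}. Given a weighting vector $w$ and a function $\Phi$ with $\min(x)\leq\Phi(x)\leq\max(x)$, these are
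\begin{gather*}
\kappa^\Phi(x)=\max_k|x_k-\Phi(x)|,\qquad
\kappa^{w,\Phi}(x)=\sum_kw_k|x_k-\Phi(x)|,\\
\kappa^w(x)=\sum_{k<l}\frac{w_k+w_l}{n-1}|x_k-x_l|.
\end{gather*}

\begin{proposition}
If $\kappa(x)\leq\alpha$, then $\kappa^\Phi(x)$, $\kappa^{w,\Phi}(x)$ and $\kappa^w(x)$ are at most $\alpha$.
\end{proposition}
\begin{proof}
We have $\kappa^w(x)=\sum_kw_k\frac{1}{n-1}\sum_{l\neq k}|x_k-x_l|$. Thus each of the three measures is a maximum or a convex combination of distances between points of $[\min(x),\max(x)]$, an interval of length $\kappa(x)$.
\end{proof}

\section{Examples}\label{sec:examples}

Our first example confirms, independently of Theorem~\ref{T:main}, that the original statement needs the correction.

\begin{example}
Let $\omega=(1,0,\dots,0)$ and $\varepsilon=\frac14$.
\end{example}
Here $\Psi_\omega$ is the maximum, so $\kowa=\kappa$ and $\rowae=\cR_{1/4}$. Therefore $2\varepsilon=\frac12$ is not the smallest $\delta$ with $\rowae\subseteq\rmd$.

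The second example has positive weights and shows the effect on the cost bounds.

\begin{example}
Consider three DMs with $o=(1,\,0.6,\,0)$ and $c=(\frac13,\frac13,\frac13)$, and let $\omega=(0.7,\,0.1,\,0.2)$ and $\varepsilon=0.28$.
\end{example}
We obtain $\delta_-=0.35$ and $\delta_+=0.4$, whereas $2\varepsilon=0.56$. For $\delta\leq0.6$, the optimal MCMC cost is $(1-\delta)/3$. Indeed, $3\xi_c^o(x)\geq1-x_1+x_3\geq1-\delta$ on $\rmd$, with equality at $(0.6,\,0.6,\,0.6-\delta)$. The thresholds in \eqref{eq:original} thus place the optimal OWA-MCC cost in $[0.44/3,\,0.65/3]$, and Corollary~\ref{C:cost} narrows this to $[0.6/3,\,0.65/3]$. The new lower bound is attained, because $x=(1,\,0.6,\,0.6)$ has $\Psi_\omega(x)=0.88$, $\kowa(x)=0.28$ and cost $0.6/3$.

\section{Conclusions}\label{sec:conclusion}

This paper has reduced the comparison between mutual consensus and OWA-based consensus to the position of the collective opinion between the two extreme opinions. That position ranges over $[\omega_1,1-\omega_n]$. The point of this interval farthest from $\frac12$ determines the inner threshold, and the nearest point determines the outer one. The factor $2$ in the original statement corresponds to the case in which the interval contains $\frac12$.

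Future work could measure how the smaller starting interval $[\delta_-,\delta_+]$ affects the approximation algorithm of \citet{mutual} when an extreme weight exceeds $\frac12$.

\end{document}
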